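\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}_{\{W<W_0\}}}

\title{On noise-induced takeover of bistable expander networks by coalitions of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whose opinion prevails when a common noise drives a network of bistable agents to a collective decision. We use the model of Russo and Shorten, $dx_i=[rx_i-x_i^3+\sum_{j\in\sN_i}(x_j-x_i)]dt+\sigma x_i\,db$, in which the agents are identical, the graph is undirected and unweighted, and the two opinions are symmetric. Whenever $0<\sigma^2<2r$, we construct arbitrarily large bounded-degree expanders on which a coalition of bounded size, opposed by everyone else, converts all $N$ agents in time $O(\log N)$ with probability at least $1-\varepsilon$. The graphs depend on $r$ and $\sigma$, and the size of the coalition also depends on $\varepsilon$. The range of noise intensities is exact: if $\sigma=0$ or $\sigma^2\ge 2r$, then on every bounded-degree expander family a coalition of $o(N)$ agents wins with vanishing probability. As an application, we show that Condorcet's jury theorem fails on our graphs, whereas it holds on all connected graphs when $\sigma^2>2r$.
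\end{abstract}

\section{Introduction}

A noise shared by all the nodes of a network can help them to agree. Russo and Shorten \cite{RS} illustrated this with a population of diffusively coupled agents choosing between two alternatives:
\begin{equation}\label{eq:net}
dx_i=\Big[rx_i-x_i^3+\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+\sigma x_i\,db,\qquad i=1,\ldots,N.
\end{equation}
They showed that the agents synchronize if $\lambda_2>r-\sigma^2/2$, where $\lambda_2$ is the algebraic connectivity, and they proposed noise as a means of forcing a collective decision.

This leaves open \emph{which} decision is forced. In particular, can noise hand the decision to a handful of agents? There are good reasons to expect that it cannot. Equation (\ref{eq:net}) is invariant under $x\mapsto -x$ for each realization of the noise, so neither opinion is favored. Influence along an edge is mutual. If the degrees are bounded there are no hubs, and in an expander a minority can only become large by creating a long boundary, which the coupling opposes.

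We prove that it can nevertheless happen. For each noise intensity with $0<\sigma^2<2r$, however small, there are bounded-degree expanders of arbitrary size on which a bounded coalition defeats the rest of the network in logarithmic time, with probability as close to one as desired (Theorem \ref{thm:main}). For all other intensities this is impossible on any expander family (Theorem \ref{thm:converse}). Our graphs are \emph{ratchets}: they turn fluctuations in the width of the interface between the two opinions into a steady motion of that interface, whichever opinion is behind it.

Section \ref{sec:prel} collects the tools we need and Section \ref{sec:problem} states the problem. The main results are proved in Section \ref{sec:main} and applied to the aggregation of independent observations in Section \ref{sec:app}.

\subsection*{Related Work}

Further conditions for synchronization by state-dependent noise are given in \cite{RS2,AS}, and \cite{KLS} characterizes contraction under a common noise. These results determine whether trajectories approach one another. To our knowledge, the choice of the winning opinion in (\ref{eq:net}) has not been studied.

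The closest question has been asked for discrete majority dynamics. Berger \cite{Ber} found arbitrarily large graphs in which $18$ vertices convert all the others; these graphs have hubs of unbounded degree. See \cite{ACF} for sequential updates. On sufficiently good expanders, majority dynamics is known to aggregate opinions correctly under suitable assumptions on the initial bias \cite{MNT,FILW}. In our setting the degrees are bounded and the takeover is caused by the noise.

The rectification of unbiased fluctuations is the principle of Brownian motors \cite{Rei}. Ratchets for kinks have been studied in physics by formal and numerical methods \cite{Mar,MQMS}, and \cite{MQMS} identifies oscillations of the width of a kink as a driving mechanism. Our proof uses a subsolution of the type introduced by Fife and McLeod \cite{FM}, and gradient bounds in the spirit of Modica \cite{Mod}. The first part of Theorem \ref{thm:converse} uses the Lyapunov function of \cite{RS}.

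\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
Throughout, $r>0$, $\sigma\ge0$, $a=r-\sigma^2/2$, and $b$ is a scalar Brownian motion. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\PP)$. Vector inequalities are componentwise. We set $f(y)=y-y^3$, acting componentwise on vectors. Note that $f'\le1$ on $\R$, and that $|f|\le\frac12$, $f'\ge-2$ and $|f''|\le6$ on $[-1,1]$.

\subsection{Stochastic differential equations}
Let $\rho>0$ solve the It\^o equation of an isolated agent, $d\rho=(r\rho-\rho^3)dt+\sigma\rho\,db$ with $\rho(0)=\sqrt r$. We call $u=\rho^2$ the \emph{gain} and put $\Lambda(s,t)=\int_s^tu$. It\^o's formula gives
\begin{equation}\label{eq:u}
u(t)=u(0)e^{2at+2\sigma b_t-2\Lambda(0,t)},\qquad
e^{2\Lambda(0,t)}=1+2u(0)\int_0^te^{2as+2\sigma b_s}ds.
\end{equation}
Hence, almost surely, $\Lambda(0,t)/t\to\max(a,0)$, and $\Lambda(0,\infty)<\infty$ if $a<0$. We use Dufresne's identity \cite{Duf}: for $\mu,\sigma>0$,
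\begin{equation}\label{eq:duf}
\int_0^\infty e^{-2\mu s+2\sigma b_s}ds\ \overset{\rm law}{=}\ \frac1{2\sigma^2Z},\qquad Z\sim{\rm Gamma}(\mu/\sigma^2,1).
\end{equation}

If $0<\sigma^2<2r$, extend $b$ to negative times and set
\begin{equation}\label{eq:stat}
u_*(t)=\Big(2\int_{-\infty}^te^{2a(s-t)+2\sigma(b_s-b_t)}ds\Big)^{-1}.
\end{equation}
This \emph{stationary gain} solves the same equation as $u$. It is stationary and ergodic, and by (\ref{eq:duf}) it has a Gamma law of shape $a/\sigma^2$. Its first hitting time $\tau\ge0$ of the level $r$ is therefore finite. By the strong Markov property, $u_*(\tau+\cdot)$ has the law of $u$.

\begin{Lemma}\label{lem:gain}
Let $0<\sigma^2<2r$ and $s,H,\delta>0$. For the stationary gain, the following quantities decay exponentially in $t$: (i) $\E e^{-s\Lambda(0,t)}$; (ii) the probability that $[0,t]$ contains no interval of length $H$ on which $\int u_*\le\delta$.
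\end{Lemma}
\begin{proof}
By (\ref{eq:u}), $e^{-s\Lambda(0,t)}=e^{-s(at+\sigma b_t)}u_*(t)^{s/2}u_*(0)^{-s/2}$. If $3s/2<a/\sigma^2$, H\"older's inequality bounds the expectation by $C\exp\{-s(a-\frac32s\sigma^2)t\}$. Since $\Lambda\ge0$, (i) follows for all $s$.

For (ii), restrict the integral in (\ref{eq:stat}) to $[t-1,t]$. If $K$ is large and $|b_t-b_j+K(t-j)|\le1$ on $[j,j+H+1]$, then $u_*\le\delta/H$ on $[j+1,j+H+1]$. These events have a fixed positive probability and are independent for disjoint intervals.
\end{proof}

\subsection{Complex networks}
Graphs are finite, simple, undirected and connected. The set of neighbors of $i$ is $\sN_i$, the Laplacian is $L$, and its smallest nonzero eigenvalue is $\lambda_2$. An \emph{expander family} is a sequence of graphs $G_n$ with $N_n\to\infty$ nodes, uniformly bounded degrees, and $\inf_n\lambda_2(G_n)>0$. There is an expander family of cubic graphs with $2^n$ nodes, $n\ge2$; see \cite{Bol,HLW}.

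For continuous $u\ge0$, the system
\begin{equation}\label{eq:y}
\dot y=-Ly+u(t)f(y)
\end{equation}
is cooperative. It therefore obeys the comparison principle and leaves $[-1,1]^N$ invariant. All its solutions considered below lie in this cube.

\section{Problem statement}\label{sec:problem}

We start each agent at one of the two stable states of its noise-free dynamics.

\begin{Definition}
Given a set $S$ of nodes, called the coalition, let $x$ solve (\ref{eq:net}) with $x_i(0)=\sqrt r$ for $i\in S$ and $x_i(0)=-\sqrt r$ otherwise. The takeover time is
$$t_S=\inf\{t\ge0:\ x_i(t)>0\text{ for all }i\}.$$
We say that $S$ wins if $t_S<\infty$.
\end{Definition}

We wish to find all $\sigma$ for which coalitions of bounded size can win on an expander family, with probability bounded away from zero.

\subsection*{A discussion on the model}

By It\^o's formula, $y=x/\rho$ solves (\ref{eq:y}) with $y_i(0)=\pm1$. The noise thus acts only by modulating the strength of the bistability. By comparison, a win is permanent, and $1-y_i(t)=O(e^{-c\Lambda(0,t)})$ afterwards for some random $c>0$. If $a>0$, all agents then converge exponentially to the positive trajectory $\rho$, which does not die out. In particular, they synchronize in the sense of \cite{RS}.

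Here is the informal idea of our construction. A front between the two opinions lies on a backbone, with the coalition behind it. We add slow agents, the \emph{scouts}. Each is tied to one point of the backbone and, much more weakly, to a point far behind. A scout can change its opinion only while the gain is small. At such times the front is very wide, so the backbone near its center is almost undecided. A scout slightly ahead of the front then follows its weak tie and joins the coalition. When the gain returns, the front sharpens and the converted scouts pull it forward.

\section{A necessary and sufficient condition for takeover}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let $0<\sigma^2<2r$. There are an expander family $(G_n)$ and a constant $C$, depending on $r$ and $\sigma$, with the following property. For every $\varepsilon>0$ there are an integer $k$ and sets $S_n$ of at most $k$ nodes of $G_n$ such that
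$$\PP(t_{S_n}\le C\log N_n)\ge1-\varepsilon\qquad\text{for all }n.$$
\end{Theorem}

\begin{Theorem}\label{thm:converse}
Let $S$ be a set of $k<N/32$ nodes in a graph with $N$ nodes.
\begin{enumerate}
\item If $\sigma>0$, $\max(a,0)<\lambda\le\lambda_2$ and $\nu=(\lambda-a)/\sigma^2$, then
$$\PP(S\text{ wins})\le\frac1{\Gamma(\nu+1)}\Big(\frac{32\,rk}{\sigma^2(N-32k)}\Big)^{\nu}.$$
\item If $\sigma=0$, the degrees are at most $d$, and $S$ wins, then $k\ge\min(\lambda_2,r)N/(16d)$.
\end{enumerate}
\end{Theorem}

Taking $\lambda=\inf_n\lambda_2(G_n)$ when $a\le0$, we obtain the answer to our problem.

\begin{Corollary}
There is an expander family on which coalitions of bounded size win with probability bounded away from zero if and only if $0<\sigma^2<2r$. The same holds with ``size $o(N_n)$'' in place of ``bounded size''.
\end{Corollary}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
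Let $\bar y$ be the mean of the $y_i$ and let $V=N^{-1}\sum_i(y_i-\bar y)^2$. Since $f'\le1$,
\begin{equation}\label{eq:V}
\dot V\le2(u-\lambda_2)V.
\end{equation}
Also $V(0)\le4k/N$. In the first case, (\ref{eq:u}) then gives $V(t)\le4kY/N$ for all $t$, where $Y=1+2r\int_0^\infty e^{2(a-\lambda)s+2\sigma b_s}ds$. Taylor's formula gives $\dot{\bar y}\le u(f(\bar y)+3V)$. If $Y<N/(32k)$, then $V<\frac18$, so $\dot{\bar y}<0$ whenever $\bar y=-\frac12$. As $\bar y(0)<-\frac12$, the coalition cannot win. The bound follows from (\ref{eq:duf}) and $\PP(Z\le z)\le z^\nu/\Gamma(\nu+1)$.

If $\sigma=0$, then $u\equiv r$ and (\ref{eq:y}) is the gradient flow of $\frac12y^TLy+\frac r4\sum_i(1-y_i^2)^2$. This energy is initially at most $2dk$. If $S$ wins, then $\bar y=0$ at some time. The energy is then at least $\sum_i[\frac{\lambda_2}2y_i^2+\frac r4(1-y_i^2)^2]\ge\min(\lambda_2,r)N/8$.
\end{proof}

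We now prove Theorem \ref{thm:main}. Until the end of its proof, $0<\sigma^2<2r$, and $u$ and $\Lambda$ refer to the \emph{stationary} gain.

\subsection{Choice of constants}\label{sec:const}

Define the stationary process $W>0$, which will measure the width of the front, by
\begin{equation}\label{eq:W}
W(t)^2=6\int_{-\infty}^te^{-2\Lambda(s,t)}ds,\qquad\text{so that}\qquad\frac d{dt}W^2=6-2uW^2.
\end{equation}
By Lemma \ref{lem:gain} and the inequalities of Minkowski and H\"older, $W$ has finite moments of all orders, and
$$C_0=\int_{-\infty}^0\|u(0)W(0)e^{-\Lambda(s,0)}\|_2\,ds<\infty.$$
We make the following choices, in this order:
\begin{itemize}
\item a rational $\beta\in(0,1)$ with $\sqrt\beta\,\E W>250\beta C_0$, after which we set $\theta=\beta/20$ and $I(t)=\int_{-\infty}^te^{-\theta\Lambda(s,t)}ds$;
\item $R\ge1$ with $\|W^2\|_2\le\beta R^2$, after which we set $W_0=8(R+1)/\beta$;
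\item a rational $w\in(0,1)$ with $wW_0^2\le\theta$ and $3w\|I\|_2\le\beta$;
\item $H$ with $e^{-wH}\le\theta/8$.
\end{itemize}
A \emph{lull} is a time interval of length $H$ on which $\int u\le\theta/2$. Finally, let
$$F=8\beta+3wI+\frac{W^2}{R^2},\qquad Q(t)=\int_{-\infty}^te^{-\Lambda(s,t)}F(s)\,ds,\qquad\chi=W(\sqrt\beta-25uQ).$$
Like $W$, the processes $I,F,Q,\chi$ are stationary and have finite moments of all orders. Since $\|F\|_2\le10\beta$, the Cauchy--Schwarz inequality gives $\E[uQW]\le10\beta C_0$. Therefore
\begin{equation}\label{eq:speed}
\E\chi>0.
\end{equation}

\subsection{The graphs}

The graphs involve three large integers $P$, $1/h$ and $M$. They will be chosen in this order, independently of $n$. Put
$$\eta=P^{-5},\qquad\gamma=P^{-6},\qquad\ell=P^2,\qquad T=P^{11},\qquad J=1/(\gamma h).$$
For $n\ge2$, take the rooted tree with levels $0,\ldots,nJ$ in which a vertex at level $j<nJ$ has two children if $J$ divides $j+1$, and one child otherwise. A vertex $v$ at level $j$ has \emph{position} $p_v=hj$ and \emph{mass} $m_v=J+(j\bmod J)$. Its parent is $\pi(v)$. If $p_v\ge\ell$, its ancestor at position $p_v-\ell$ is denoted by $\alpha(v)$.

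Unless $v$ is a leaf, its children have total mass $m_v+1\le(1+\gamma h)m_v$. There are at most two vertices $v'$ with $\alpha(v')=v$, and their total mass is at most $e^{\gamma\ell}m_v\le2m_v$.

The graph $G_n$ has a backbone clique $\sA_v$ of $Mm_v$ nodes for each $v$, and a scout clique $\sB_v$ of $Mm_v\eta/w$ nodes for each $v$ with $p_v\ge\ell$. A node $i$ in either clique has position $p_i=p_v$. The cliques are joined by the following bundles of edges:
\begin{itemize}
\item $Mm_v/h^2$ edges between $\sA_v$ and $\sA_{\pi(v)}$;
\item $Mm_v\eta$ edges between $\sB_v$ and $\sA_v$;
\item $Mm_v\eta\beta$ edges between $\sB_v$ and $\sA_{\alpha(v)}$;
\item one edge between $\sA_v$ and $\sA_{v'}$ if $v,v'$ are adjacent in a cubic expander placed on the $2^n$ leaves.
\end{itemize}
We take $M$ large and such that all these numbers are integers. Each bundle can then be realized as a simple bipartite graph in which degrees on the same side differ by at most one (minimize the sum of the squared degrees). Every node has at most $\Delta=3h^{-2}+8$ neighbors outside its clique.

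\begin{Lemma}
For fixed $P,h,M$, the graphs $G_n$ form an expander family.
\end{Lemma}
\begin{proof}
The degrees are bounded and $N_n\ge2^n$. Mark one node of $\sA_v$ for each $v$ whose level is divisible by $J$. The marked nodes are indexed by a binary tree of depth $n$. Given a function $\phi$ on $G_n$, subtract a constant so that it has mean zero on the marked leaves. Let $\phi_j$ be its Euclidean norm on generation $j$, and let $\delta_j$ be the norm of its differences between generation $j$ and the parents. The triangle inequality gives $\sqrt2\,\phi_{j-1}\le\phi_j+\delta_j$, whence $\sum_j\phi_j^2\le C(\phi_n^2+\sum_j\delta_j^2)$. Moreover, $\phi_n^2$ is at most a constant times the sum of the squared differences along the cubic expander.

Each difference used here is between nodes at bounded distance in $G_n$, and each node is at bounded distance from a marked one. Summing along shortest paths and using the degree bound gives $|\phi|^2\le C'\phi^TL\phi$, with $C'$ independent of $n$.
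\end{proof}

We need a rough bound on how fast the coalition can lose ground. Let $\psi(p)=\cosh(p/\ell)$ and $\psi_i=\psi(p_i)$. A backbone node has $h^{-2}$ edges to the parent clique, if there is one, and at most $h^{-2}+\gamma/h+2$ edges to child cliques. At position $p$, these contribute to $(-L\psi)_i$ at most
$$\frac{\psi(p+h)-2\psi(p)+\psi(p-h)}{h^2}+\Big(\frac\gamma h+2\Big)\big(\psi(p+h)-\psi(p)\big)\le8\psi(p).$$
The bound $8\psi(p)$ also holds at the root and at the leaves. Each node meets at most three edges between backbone and scouts, each contributing at most $(e-1)\psi_i$. Thus $-L\psi\le15\psi$, whatever $h$ and $M$ are. Since $f'\le1$, comparison shows that, for $K\ge0$, $t\ge s$ and any scalar function $c$ with $\dot c\le uf(c)$,
\begin{equation}\label{eq:crude}
y(s)\ge c(s)-K\psi\quad\Longrightarrow\quad y(t)\ge c(t)-Ke^{15(t-s)+\Lambda(s,t)}\psi.
\end{equation}
We say that $y\in[-1,1]^N$ \emph{has reached} $X\in\R$ if $y\ge\theta-e^{-X/\ell}\psi$. The definition and (\ref{eq:crude}) give three properties.
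\begin{itemize}
\item[(R1)] If $y_i\ge\theta$ whenever $p_i\le X+2\ell$, then $y$ has reached $X$.
\item[(R2)] If $y(s)$ has reached $X$, then $y(t)$ has reached $X-\ell(15(t-s)+\Lambda(s,t))$.
\item[(R3)] If $y$ has reached some $X>n/\gamma+\ell\log(1/\theta)$, then all $y_i$ are positive.
\end{itemize}

\subsection{The front and the scouts}

The first lemma shows that $W$ is the width of a free front, up to constant factors, for every realization of the gain.

\begin{Lemma}\label{lem:front}
Let $U(z,t)$ be the bounded solution of $U_t=U_{zz}+uf(U)$, $z\in\R$, $t\ge t_0$, with $U(z,t_0)=z/\sqrt{z^2+W(t_0)^2}$. Then $U$ is odd in $z$, $|U|<1$, and
\begin{equation}\label{eq:grad}
(1-U^2)^{3/2}\le WU_z\le\sqrt{3(1-U^2)}.
\end{equation}
Consequently,
\begin{equation}\label{eq:tails}
|U|\le 2|z|/W,\qquad 1-|U|\le W^2/(2z^2).
\end{equation}
\end{Lemma}
\begin{proof}
Uniqueness and the strong maximum principle give the first two claims. By (\ref{eq:W}), $\kappa=1/W$ satisfies $\dot\kappa=u\kappa-3\kappa^3$. For a smooth function $\varphi$ on $(-1,1)$, set $\Phi=U_z-\kappa\varphi(U)$. Differentiating, we find
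$$\Phi_t-\Phi_{zz}-uf'(U)\Phi=u\kappa\,[f'\varphi-f\varphi'-\varphi]+3\kappa^3\varphi+\kappa\varphi''U_z^2.$$

For $\varphi=(1-U^2)^{3/2}$, the bracket vanishes, $\varphi''\ge-3$ and $\varphi\ge\varphi^2$. The right side is then at least $-3\kappa(U_z+\kappa\varphi)\Phi$. Initially $\Phi=0$, so the maximum principle gives $\Phi\ge0$.

For $\varphi=\sqrt{3(\mu^2-U^2)}$ with $\mu>1$, the bracket is at most $-2U^2\varphi\le0$, and $\varphi''\le-3/\varphi$. The right side is then at most $-(3\kappa/\varphi)(U_z+\kappa\varphi)\Phi$. Initially $\Phi\le0$, so $\Phi\le0$ at all times. In both cases $\Phi$ and the coefficients are bounded on finite time intervals. Letting $\mu\downarrow1$ proves (\ref{eq:grad}).

The lower bound says that $\partial_z(U/\sqrt{1-U^2})\ge1/W$. Integrating the two bounds from $z=0$ gives (\ref{eq:tails}).
\end{proof}

The second lemma says that a scout is converted by a lull and stays converted, even if it is strongly opposed whenever the front is narrow.

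\begin{Lemma}\label{lem:scout}
Suppose that $[t-2P,t-P]$ contains a lull, and that a $C^1$ function $B:[t-2P,t]\to[-1,1]$ satisfies
\begin{equation}\label{eq:scout}
\dot B\ge uf(B)+w\big[\beta/2-(1+\beta)B-\ind\big].
\end{equation}
Then $B(t)\ge2\theta$ and $1-B(t)\le e^{-\theta\Lambda(t-P,t)}+3wI(t)$.
\end{Lemma}
\begin{proof}
By (\ref{eq:W}), the derivative of $\min(W^2,W_0^2)$ is at least $6\cdot\ind-2uW_0^2$ almost everywhere. Since $wW_0^2\le\theta$,
\begin{equation}\label{eq:narrow}
w\int_{s_1}^{s_2}\ind\,ds\le\frac\theta6+\frac\theta3\Lambda(s_1,s_2)\qquad(s_1<s_2).
\end{equation}
Next, (\ref{eq:scout}) implies $\dot B\ge w(1+\beta)(5\theta-B)-u/2-w\ind$. At the end of the lull we therefore have
$$B\ge5\theta-2e^{-wH}-\frac\theta4-\frac\theta6-\frac{\theta^2}6>4\theta.$$
While $B\in[2\theta,4\theta]$, we have $\dot B\ge\theta u-w\ind$. By (\ref{eq:narrow}), $B$ decreases by at most $\theta/6$ during any stay in this range, so it cannot cross it downwards. Hence $B\ge2\theta$ on $[t-P,t]$. On this interval $\frac d{ds}(1-B)\le-\theta u(1-B)+3w$, and integration gives the last claim.
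\end{proof}

\subsection{Progress over one time block}

Let $\sE$ be the event that $u,W,Q\le P$ on $[0,T]$, and that every subinterval of $[0,T]$ of length $P$ contains a lull and has $\int u\ge\sqrt P$.

\begin{Lemma}\label{lem:block}
For every sufficiently large $P$ there are $h$, $M$ and $X_0>0$ such that the following holds on $\sE$, for every $n$ and every solution of (\ref{eq:y}) on $G_n$ with values in $[-1,1]^{N_n}$. If $y(0)$ has reached $X\ge X_0$, then $y(T)$ has reached
$$X+\eta\int_P^T\chi\,dt-4P^5.$$
\end{Lemma}
\begin{proof}
All requirements that $P$ be large depend only on the constants of Section \ref{sec:const}.

\emph{Step 1: clique averages.} If $i,j$ lie in a clique of $m$ nodes, then $\frac d{dt}(y_i-y_j)$ differs from $-m(y_i-y_j)$ by at most $4\Delta+P$. Hence $|y_i-y_j|\le2e^{-m}+(4\Delta+P)/m$ on $[P,T]$, and this tends to zero as $M\to\infty$. On $[P,T]$, the averages $A_v$ and $B_v$ of $y$ over $\sA_v$ and $\sB_v$ thus satisfy
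\begin{align}
\dot A_v={}&uf(A_v)+\frac{A_{\pi(v)}-A_v}{h^2}+\sum_{\pi(v')=v}\frac{m_{v'}}{m_v}\frac{A_{v'}-A_v}{h^2}\notag\\
&+\eta(B_v-A_v)+\eta\beta\sum_{\alpha(v')=v}\frac{m_{v'}}{m_v}(B_{v'}-A_v)+o(1),\label{eq:A}\\
\dot B_v={}&uf(B_v)+w(A_v-B_v)+w\beta(A_{\alpha(v)}-B_v)+o(1).\label{eq:B}
\end{align}
Terms referring to absent cliques are omitted. The errors include the edges between leaves. For fixed $P$ and $h$ they tend to zero as $M\to\infty$, uniformly in everything else. Once $h$ has been chosen in Step 5, we take $M$ so large that the errors are at most $\min(\eta,w)\beta/8$ and the oscillation of $y$ on each clique is at most $\theta$.

\emph{Step 2: the start of the block.} Apply (\ref{eq:crude}) with $\dot c=uf(c)$ and $c(0)=\theta$. Then $1-c(t)\le e^{-\theta\Lambda(0,t)}$, so for large $P$,
\begin{equation}\label{eq:start}
1-y_i(t)\le e^{-\theta\sqrt P}+e^{-P^3+45P+3P^2}\le\eta\qquad(P\le t\le3P,\ p_i\le X-P^5).
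\end{equation}

\emph{Step 3: the barrier.} Take $U$ from Lemma \ref{lem:front} with $t_0=P$. On $[P,T]$ define
$$q=\eta Q+2\eta e^{-\Lambda(P,t)},\qquad\dot\xi=\eta\sqrt\beta\,W-25uqW-\gamma,\qquad\xi(P)=X-2P^5.$$
Then $\dot q=-uq+\eta F$, $0<q\le2P^{-4}$ and $|\dot\xi|\le51P^{-2}$. In particular, $\xi$ changes by at most $1$ in time $2P$, and $\xi\ge X_0-2P^5-T$. We will prove that
\begin{equation}\label{eq:barrier}
A_v(t)>\underline A_v(t):=U(\xi(t)-p_v,t)-q(t)\qquad\text{for all }v\text{ and }t\in[P,T].
\end{equation}
At $t=P$ we have $q\ge2\eta$. So (\ref{eq:barrier}) follows from (\ref{eq:start}) if $p_v\le X-P^5$, while for the other vertices (\ref{eq:tails}) gives $\underline A_v(P)<-1$.

\emph{Step 4: the scouts.} Suppose that $A\ge\underline A$ on $[P,t]$. We claim that
\begin{equation}\label{eq:Bbound}
B_v(t)\ge2\theta,\qquad1-B_v(t)\le\beta+3wI(t)\qquad\text{if }\ell\le p_v\le\xi(t)+R.
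\end{equation}
For $t\le3P$ this follows from (\ref{eq:start}). For $t>3P$ we have $\xi-p_v\ge-R-1$ on $[t-2P,t]$. On this interval, (\ref{eq:tails}) and the choice of $W_0$ give
$$A_v\ge-\frac\beta4-\ind-q,\qquad A_{\alpha(v)}\ge1-\frac{P^2}{2(\ell-R-1)^2}-q.$$
For large $P$, it follows that $A_v+\beta A_{\alpha(v)}\ge\frac58\beta-\ind$. Thus (\ref{eq:B}) implies (\ref{eq:scout}), and Lemma \ref{lem:scout} gives (\ref{eq:Bbound}).

\emph{Step 5: the barrier is never touched.} Suppose that (\ref{eq:barrier}) first fails at time $t$, at the vertex $v$. Then $A_v=\underline A_v$ and $\dot A_v\le\dot{\underline A}_v$ at that time. Put $z=\xi(t)-p_v$ and evaluate $U$ and its derivatives at $(z,t)$. We bound the terms of (\ref{eq:A}) from below.

If $v$ has a parent and children, the two terms containing $h^{-2}$ add up to at least
\begin{equation}\label{eq:disc}
\frac{U(z+h)-U(z)}{h^2}+(1+\gamma h)\frac{U(z-h)-U(z)}{h^2}=U_{zz}-\gamma U_z+O(h).
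\end{equation}
The implied constant depends only on $P$. Indeed, $u\le P$ and (\ref{eq:W}) give $W(P)^2\ge1/P$. Differentiating the equation for $U$ and using the maximum principle then bounds its first three $z$-derivatives on $[P,T]$ in terms of $P$. At a leaf, the omitted term on the left of (\ref{eq:disc}) is negative, so the bound still holds. At the root, the omitted term is at most $P^2/(h\xi)^2$ by (\ref{eq:tails}). We choose $h$ small and then $X_0$ large, so that in all cases the contribution is at least $U_{zz}-\gamma U_z-\eta\beta/2$, and so that $\xi>\ell+R$ throughout.

The sum over $\alpha(v')=v$ contributes at least $-4\eta\beta$.

The term $\eta(B_v-A_v)$, taken to be zero if $p_v<\ell$, is at least
$$\eta\big[\,1-|U|-\beta-3wI-W^2/R^2\,\big].$$
If $p_v\ge\ell$ and $z\ge-R$, this follows from (\ref{eq:Bbound}) and $A_v\le U$. In the remaining cases $|z|>R$ and the term is at least $-\eta(1-|U|)$, so the bound follows from $2(1-|U|)\le W^2/R^2$. Furthermore, by (\ref{eq:grad}),
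$$1-|U|\ge\tfrac12(1-U^2)\ge\tfrac16W^2U_z^2\ge\sqrt\beta\,WU_z-\tfrac32\beta.$$

Adding these bounds and the error from Step 1, we obtain
$$\dot A_v\ge uf(U-q)+U_{zz}+(\eta\sqrt\beta\,W-\gamma)U_z-\eta F+\eta\beta/2.$$
On the other hand, $\dot{\underline A}_v=U_{zz}+uf(U)+\dot\xi U_z+uq-\eta F$. Hence
$$\dot A_v-\dot{\underline A}_v\ge u\big[f(U-q)-f(U)-q+25qWU_z\big]+\eta\beta/2.$$
If $|U|\ge0.9$, then $f'\le-1$ on $[U-q,U]$, so the bracket is nonnegative. If $|U|<0.9$, then $f(U-q)-f(U)\ge-q$, and (\ref{eq:grad}) gives $25WU_z\ge25(0.19)^{3/2}>2$. The bracket is again nonnegative. This contradicts $\dot A_v\le\dot{\underline A}_v$ and proves (\ref{eq:barrier}).

\emph{Step 6: the end of the block.} By (\ref{eq:tails}), (\ref{eq:barrier}) and (\ref{eq:Bbound}), all clique averages at positions up to $\xi(T)-2P$ are at least $2\theta$ at time $T$. Their nodes satisfy $y_i(T)\ge\theta$, so by (R1), $y(T)$ has reached $\xi(T)-2P-2\ell$. Since $\int_P^Tue^{-\Lambda(P,t)}dt\le1$,
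$$\xi(T)\ge X-2P^5+\eta\int_P^T\chi\,dt-50\eta P-\gamma T.$$
As $\gamma T=P^5$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The suprema of $u$, $W$ and $Q$ over $[0,1]$ have finite moments of all orders. This follows from (\ref{eq:u}) and from the inequalities $\frac d{dt}W^2\le6$, $\dot I\le1$ and $\dot Q\le F$. Markov's inequality, Lemma \ref{lem:gain} and a union bound over intervals with integer endpoints now show that $\PP(\sE^c)$ decays faster than any power of $P$. Define
$$D=\begin{cases}\eta\int_P^T\chi\,dt-4P^5&\text{on }\sE,\\ -\ell\,(15T+\Lambda(0,T))&\text{on }\sE^c.\end{cases}$$
Both expressions have $L^2$ norms bounded by a power of $P$, so $\E D=P^6\,\E\chi+O(P^5)$. By (\ref{eq:speed}), we can fix $P$ so large that $\E D>0$ and Lemma \ref{lem:block} applies. That lemma fixes $h$, $M$ and $X_0$, and hence the graphs. Together with (R2), it shows that if $y(0)$ has reached $X\ge X_0$, then $y(T)$ has reached $X+D$.

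Let $D_j$ be $D$ evaluated on the noise shifted by $jT$. This sequence is stationary and ergodic. To give the gain its correct initial value $r$, we start the network at time $\tau$. Put $j_0=\lceil\tau/T\rceil$ and
$$\Sigma_m=-\ell\big(15T+\Lambda(\tau,j_0T)\big)+\sum_{j=j_0}^{j_0+m-1}D_j,\qquad m\ge0.$$
By Birkhoff's theorem, $\Sigma_m/m\to\E D$ almost surely. Thus $K=\sup_m(m\E D/2-\Sigma_m)$ is almost surely finite. It does not depend on $n$. Choose $X$ with $\PP(K\le X-X_0)\ge1-\varepsilon$, and let $S_n$ consist of the nodes with $p_i\le X+2\ell$. The size of $S_n$ is bounded in $n$.

By (R1), the initial state has reached $X$. On the event $K\le X-X_0$, (R2) and induction on $m$ show that $y((j_0+m)T)$ has reached $X+\Sigma_m\ge X_0+m\E D/2$. By (R3), all states are positive as soon as $m\E D/2>n/\gamma+\ell\log(1/\theta)$. For the first such $m$, the elapsed time is at most $(m+1)T=O(n)=O(\log N_n)$, with a constant independent of $\varepsilon$. \qed

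\subsection*{Remarks on Theorem \ref{thm:main}}
\begin{itemize}
\item The order $\log N$ cannot be improved on any graph. Since $f(y)\le(1+y)/4$ on $[-1,1]$, the sum $\sum_i(1+y_i)$ has growth rate at most $u/4$. A winning coalition of size $k$ therefore needs $\Lambda(0,t_S)\ge4\log(N/2k)$, and $\Lambda(0,t)\sim at$.
\item By comparison and symmetry, the coalition can impose either opinion, whatever initial states in $[-\sqrt r,\sqrt r]$ the other agents have.
\item Theorem \ref{thm:converse} gives a second meaning to the condition $\lambda_2>r-\sigma^2/2$ of \cite{RS}. If $\sigma>0$ and this condition holds with a uniform margin along an expander family, then small coalitions cannot win except with small probability. Our graphs must therefore have $\limsup_n\lambda_2(G_n)\le a$.
\item We have not optimized the construction. Its degree bound is very large and its spectral gap very small. We make no claim about typical expanders.
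\end{itemize}

\section{An application: the reliability of a noise-induced decision}\label{sec:app}

In the detection problem that motivates \cite{RS}, each agent starts from a private observation. Suppose that the positive alternative is correct. Let the $x_i(0)\in\{\pm\sqrt r\}$ be independent of each other and of $b$, each positive with probability $\frac12+\delta$, where $0<\delta<\frac12$. Condorcet's jury theorem says that a majority vote is correct with probability tending to one as $N\to\infty$. Whether the network inherits this property depends on the noise.

\begin{Theorem}
\begin{enumerate}
\item If $0<\sigma^2<2r$, then on the graphs of Theorem \ref{thm:main} the probability that all states are eventually negative is bounded away from zero, uniformly in $n$.
\item If $\sigma^2>2r$, then on every connected graph with $N$ nodes all states are eventually positive, except with probability at most
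$$\E\exp\big(-2\delta^2Ne^{-6\Lambda(0,\infty)}\big).$$
This bound does not depend on the graph and tends to zero as $N\to\infty$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For the first claim, take $\varepsilon=\frac12$ in Theorem \ref{thm:main}. All agents of $S_n$ start negative with probability at least $(\frac12-\delta)^k$. By comparison and symmetry, they then prevail with probability at least $\frac12$.

For the second claim, condition on $b$ and write $\Lambda=\Lambda(0,\infty)<\infty$. By (\ref{eq:V}) and $|\dot{\bar y}|\le u/2$, all $y_i$ converge to a common limit $y_\infty$, which is an odd function of $y(0)$. For ordered solutions $y\le y'$, the logarithmic derivative of $\sum_i(y_i'-y_i)$ lies in $[-2u,u]$. Correcting one observation therefore raises $y_\infty$ by an amount between $2e^{-2\Lambda}/N$ and $2e^{\Lambda}/N$.

The conditional mean of $y_\infty$ vanishes at $\delta=0$. Its derivative in $\delta$ is the sum of the expectations of these $N$ increments, so the mean is at least $2\delta e^{-2\Lambda}$. The bounded differences inequality \cite{McD} states that a function of $N$ independent variables, each able to change it by at most $c$, falls below its mean by $s$ or more with probability at most $\exp(-2s^2/(Nc^2))$. Hence $\PP(y_\infty\le0\mid b)\le\exp(-2\delta^2Ne^{-6\Lambda})$. Taking expectations and using dominated convergence completes the proof.
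\end{proof}

In the second case $x(t)\to0$, so the decision is carried by the common sign of the states.

\section{Conclusions}

We have determined the noise intensities at which a bounded coalition can take over arbitrarily large bounded-degree expanders in model (\ref{eq:net}): they are exactly those with $0<\sigma^2<2r$. In this range a noise that treats all agents and both opinions alike can, on a suitable graph, transfer the decision to a few agents and defeat the aggregation of information. When $\sigma^2>2r$, independent observations are aggregated correctly on every large connected graph. It remains open to find, for given $r$ and $\sigma$, the largest algebraic connectivity compatible with a takeover by bounded coalitions on graphs of bounded degree. Our results place its supremum in $(0,r-\sigma^2/2]$.

\end{document}
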